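# The Price of Mixing Dilations and Contractions in Graph Scattering Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering transforms built from integral Lipschitz wavelets are Lipschitz stable to relative perturbations that are nearly a uniform dilation. Even on the line graph, this structural constraint forbids stretching one region while shrinking another.

We determine how far the constraint can be relaxed on the line. Suppose that the deformation has size $\varepsilon$ and changes by $\delta\varepsilon$, on average, between neighboring nodes. On $N$ nodes, the worst-case change of the scattering transform has order

$$\varepsilon\sqrt{\log\Big(2+\frac{\delta}{\varepsilon+1/N}\Big)}.$$

The upper bound holds for every Lipschitz filter bank, and one explicit band-pass wavelet attains it for all $N$, $\varepsilon$ and $\delta$. Thus the constraint is needed only between neighbors, and in that form it is optimal. Without any constraint, the exact order is $\varepsilon\sqrt{\log(1/\varepsilon)}$ on long lines and $\varepsilon\log(1/\varepsilon)$ on general weighted graphs.

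## 1 Introduction

Stability to deformations is a central guarantee for scattering transforms [2]. Gama, Bruna and Ribeiro [1] proved a version for graph scattering transforms (GSTs). They perturb a graph shift operator $S$ to $\hat S=S+E^{\mathsf H}S+SE$, with $\|E\|$ of order $\varepsilon$, and use wavelets that satisfy the integral Lipschitz condition $|\lambda h'(\lambda)|\le C$. To first order, the representation then changes by $O(\varepsilon)$, with a constant independent of the graph.

Their theorem also assumes the *structural constraint*

$$\|E/m_N-I\|\le\varepsilon, \tag{1}$$

where $m_N$ is the eigenvalue of $E$ of largest modulus. The last remark of [1] singles out what this costs on the line graph: a deformation cannot dilate some edges and contract others. The remark attributes the restriction to the absence of geometric information in an analysis of arbitrary graphs. It leaves open whether the geometry of the line is enough to remove (1).

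We show that it is not, and we find the exact price of removing it. Three consequences follow.

- Constraint (1) compares all pairs of nodes. On the line it suffices to compare neighbors, and only on average. This permits mixed dilations and contractions, and the tolerance cannot be enlarged.
- If the form of (1) is kept, its right-hand side can be raised from $\varepsilon$ to $1/\sqrt{\log(1/\varepsilon)}$ on long lines, and no further.
- The geometry of the line improves the worst-case loss from a logarithm to its square root. This gain is invisible to proofs based on the operator norm of the wavelet perturbation.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 gives the upper bounds for wavelets (Prop. 1) and for the GST (Theorem 1). Section 5 constructs the extremal wavelet, gives the matching lower bound (Theorem 2), and compares the line with other graphs (Prop. 2). Section 6 concludes. Proofs are in the appendices.

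## 2 Related Work

Without (1), the filter bound of [3] contains an eigenvector misalignment term that can grow as $\sqrt N$. For Lipschitz kernels, [4] gives a bound in the Frobenius norm of the perturbation, which here can be of order $\varepsilon\sqrt N$. Diffusion wavelets are studied in [5], and smooth Euclidean wavelets under rough deformations in [6].

Stronger general estimates come from operator theory. Aleksandrov and Peller [7, 8] proved that self-adjoint operators with spectra in $[-2,2]$ and $\|\hat S-S\|\le\varepsilon\le1/2$ satisfy

$$\|h(\hat S)-h(S)\|\le c\,\mathrm{Lip}(h)\,\varepsilon\log(1/\varepsilon). \tag{2}$$

In [8] they obtained a lower bound of order $\varepsilon\sqrt{\log(1/\varepsilon)}$ for abstract operators. The logarithm disappears under a bound on the Besov norm $B^1_{\infty,1}$ of $h$, by a theorem of Peller recalled in [8]. The integral Lipschitz condition gives no such bound.

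Closest to our examples, Frank [9] showed that Lipschitz constants do not control the norm of the commutator of a function of position with a function of momentum. These lower bounds concern operator norms, and do not imply that averaged scattering coefficients change. We show that on the line the two quantities have different orders.

Our upper bound uses a second-order operator Bernstein estimate in the manner of [7]. It also uses the telescoping and positivity method of Kovač [10] and of Durcik, Kovač, Škreb and Thiele [11], who gained a square root in the number of scales for the triangular Hilbert transform. Lemma 4 below is a variant of their square function estimate. Our examples use lacunary frequencies to simulate martingales, as in [12], and Riesz products, as in [13].

## 3 Graph scattering transforms

### 3.1 Signals on the line graph

We use periodic boundary conditions, so the nodes are $t\in\mathbb Z/N\mathbb Z$ with $N\ge3$. The shift operator is the normalized adjacency matrix,

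$$(Sx)(t)=\tfrac12\big(x(t-1)+x(t+1)\big).$$

Its eigenvectors are $v_\xi(t)=\exp(i\xi t)$, with eigenvalues $\cos\xi$, for $\xi\in\frac{2\pi}{N}\mathbb Z$ modulo $2\pi$. All norms and inner products of signals are normalized:

$$\|x\|_q^q=\frac1N\sum_t|x(t)|^q,\qquad \langle x,y\rangle=\frac1N\sum_t x(t)\overline{y(t)}.$$

The graph Fourier transform is $\tilde x(\xi)=\langle x,v_\xi\rangle$.

### 3.2 Graph wavelets and scattering coefficients

Let $h_1,\dots,h_J$ be real kernels such that

$$|h_j(\lambda)|\le\Lambda,\qquad |h_j(\lambda)-h_j(\lambda')|\le\Lambda|\lambda-\lambda'|\qquad\text{on }[-2,2]. \tag{3}$$

These kernels are integral Lipschitz on $[-2,2]$. Conversely, an integral Lipschitz kernel that is bounded by $B$ and constant for $|\lambda|\le\lambda_0$ satisfies (3) with $\Lambda=\max\{B,C/\lambda_0\}$.

For a real signal $x$ and a path $p=(j_1,\dots,j_\ell)$, define

$$x_\emptyset=x,\qquad x_{(p,j)}=|h_j(S)x_p|,\qquad \phi_p(S,x)=\frac1N\sum_t x_p(t).$$

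As in [1], the GST $\Phi(S,x)$ collects the coefficients with $0\le\ell<L$, and is measured in the Euclidean norm.

**Remark 1.** Theorem 1 of [1] is stated with the unnormalized norm of $x$. Its proof gives the normalized norm, since averaging has Euclidean operator norm $N^{-1/2}$. We study this normalized form. The unnormalized form has a spare factor $\sqrt N$ and becomes vacuous as $N\to\infty$.

## 4 Stability to mixed perturbations

### 4.1 Perturbation model

Let $E=\mathrm{diag}(e)$ be real and $\hat S=S+ES+SE$. The weight of the edge $(t,t+1)$ is multiplied by $1+e(t)+e(t+1)$. For $0<\varepsilon\le1/4$ and $0\le\delta\le2$, define

$$\mathcal D(\varepsilon,\delta)=\big\{e:\ \|e\|_\infty\le\varepsilon,\ \ \|e(\cdot+1)-e\|_1\le\delta\varepsilon\big\},\qquad \mu=\frac{\delta}{\varepsilon+1/N}.$$

Among deformations with $\|e\|_\infty\le\varepsilon$, three cases explain the parameter $\mu$.

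- Constraint (1) implies $|e(s)-e(t)|\le\varepsilon^2$ for all $s,t$. We may then take $\delta=\varepsilon$, so $\mu\le1$.
- If $e$ is constant on each of $k$ arcs, we may take $\mu=2k/(1+\varepsilon N)$.
- The value $\delta=2$ imposes no restriction, and $\mu$ is then comparable to $\min\{N,1/\varepsilon\}$.

### 4.2 Stability of graph wavelets

The GST ends with an average, so the wavelet error can be measured in a norm weaker than the energy norm.

**Proposition 1 (Graph wavelet stability).** *There is an absolute constant $c$ such that, for every $h$ satisfying (3), every $e\in\mathcal D(\varepsilon,\delta)$ and every $x$,*

$$\|h(\hat S)x-h(S)x\|_{4/3}\le c\Lambda\,\varepsilon\sqrt{\log(2+\mu)}\,\|x\|_2 .$$

There is no second-order remainder. The proof shows that about $\log\mu$ spatial scales contribute to the error, and that their contributions are square summable in this norm.

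### 4.3 Stability of the graph scattering transform

**Theorem 1 (GST stability).** *There is an absolute constant $c$ such that, for every bank satisfying (3), every $e\in\mathcal D(\varepsilon,\delta)$ and every $x$,*

$$\|\Phi(\hat S,x)-\Phi(S,x)\|\le\varepsilon\sqrt{\log(2+\mu)}\,\Big(\sum_{\ell=0}^{L-1}\ell^2(c^2\Lambda^2J)^\ell\Big)^{1/2}\|x\|_2 .$$

In particular, any bounded number of uniformly dilated and contracted arcs costs $O(\varepsilon)$, even with abrupt transitions. So does any deformation whose average increment is $O(\varepsilon^2)$, however often it changes sign.

## 5 Lower bounds

### 5.1 An extremal wavelet

Put $\nu_m=16^{-m}$. For digits $d_m\in\{-3,\dots,3\}$, define the digitwise absolute value

$$w\Big(\sum_{m\ge1}d_m\nu_m\Big)=\sum_{m\ge1}|d_m|\nu_m .$$

Suppose two digit sequences first differ at position $m$, by $k\ge1$. The arguments differ by at least $(k-2/5)\nu_m$, and the values by at most $(k+1/5)\nu_m$. Hence $w$ is well defined and 2-Lipschitz. Extend it to $[-1/5,1/5]$ by linear interpolation, and set

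$$h^\star\big(\cos(\pi/4+\zeta)\big)=\tfrac12-\tfrac12w(\zeta),\qquad|\zeta|\le1/5 .$$

Continue $h^\star$ linearly to zero at $\lambda=1/4$ and at $\lambda=2$, and set it to zero outside $[1/4,2]$.

This band-pass kernel takes values in $[0,1/2]$. It satisfies (3) with $\Lambda=2$, and it is integral Lipschitz with $C=2$. Together with $\sqrt{1-(h^\star)^2}$, it forms a tight frame with the same constants.

### 5.2 Optimality of the stability bound

**Theorem 2 (GST lower bound).** *Consider any GST with $L\ge2$ whose bank contains $h^\star$. For all $N$, $\varepsilon$ and $\delta$, there are $e\in\mathcal D(\varepsilon,\delta)$ and $x\ne0$ such that*

$$\|\Phi(\hat S,x)-\Phi(S,x)\|\ge c\,\varepsilon\sqrt{\log(2+\mu)}\,\|x\|_2,$$

*where $c>0$ is absolute. Moreover, $|e(t+1)-e(t)|\le\delta\varepsilon$ at every node.*

By Theorems 1 and 2, Lipschitz stability holds for all banks satisfying (3) exactly when $\delta=O(\varepsilon+1/N)$. Since $\|\Phi(S,x)\|$ is at most a constant times $\|x\|_2$, the lower bound also applies to the relative representation error used in [1].

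**Remark 2.** The wavelets of [1] are analytic, but this does not restore a uniform bound. Convolve both kernels of the tight frame with a Gaussian of standard deviation $c'\varepsilon$, where $c'$ is a small absolute constant. The resulting kernels are entire, satisfy $|\lambda h'(\lambda)|\le3$, and have frame bounds close to one. First-layer coefficients change by at most $2c'\varepsilon\|x\|_2$, so the lower bound persists.

The same argument gives the optimal constraint of the form (1).

**Corollary 1 (Optimal structural constraint).** *Let $0\le\tau\le1$ and $L\ge2$, and let the bank satisfy (3) and contain $h^\star$. Over all $\|x\|_2\le1$ and all diagonal $E$ with $\|E\|\le\varepsilon$ and $\|E/m_N-I\|\le\tau$, the largest change of the GST has order*

$$\varepsilon\Big(1+\tau\sqrt{\log\min\{N,1/\varepsilon\}}\Big).$$

*The implied constants depend only on $\Lambda$, $J$ and $L$.*

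### 5.3 The role of geometry

The square root depends on both the weaker norm and the line graph.

**Proposition 2 (Full logarithmic loss).** *There is an absolute constant $c>0$ such that the following hold.*

1. *For all $N$, $\varepsilon$ and $\delta$, some $e\in\mathcal D(\varepsilon,\delta)$ satisfies*
$$\|h^\star(\hat S)-h^\star(S)\|_{2\to2}\ge c\,\varepsilon\log(2+\mu).$$
2. *For every $\varepsilon$, there are a graph with nonnegative weights and adjacency norm one, a diagonal $E$ with $\|E\|\le\varepsilon$, and a signal $x\neq0$ whose first-layer coefficient for $h^\star$ changes by at least $c\,\varepsilon\log(1/\varepsilon)\|x\|_2$.*

Together with (2), this gives the exact orders for unconstrained diagonal perturbations, with graph size unrestricted.

| | Line graphs | Weighted graphs with $\lVert S\rVert\le1$ |
|---|---|---|
| Wavelet, in operator norm | $\varepsilon\log(1/\varepsilon)$ | $\varepsilon\log(1/\varepsilon)$ |
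| GST | $\varepsilon\sqrt{\log(1/\varepsilon)}$ | $\varepsilon\log(1/\varepsilon)$ |

## 6 Conclusions

We have determined the stability of the GST on the line graph, jointly in the size of the graph and the size and variation of the deformation. The structural constraint of [1] can be replaced by a local one that allows mixed dilations and contractions, but it cannot be removed. Our upper constant depends on the coarsest wavelet scale through $\Lambda$, and we have not optimized its dependence on $J$ or $L$. We leave open the order on grids of dimension two and higher.

# Supplementary Materials

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

## A Proof of Proposition 1: Graph wavelet stability

By homogeneity take $\Lambda=1$. All spectra lie in $[-3/2,3/2]$, so we may assume that $h$ is compactly supported and satisfies (3) on $\mathbb R$.

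### A.1 Linearization

Let $h^K$ be obtained by multiplying the Fourier transform of $h$ by $\chi(\cdot/K)$. This is convolution with a Schwartz approximate identity, so

$$\|h-h^K\|_\infty\lesssim1/K,\qquad\|h^K\|_\infty+\|(h^K)'\|_\infty\lesssim1,\qquad\|(h^K)''\|_\infty\lesssim K.$$

Put $\bar h=h^{1/\varepsilon}$, and write $\bar h[\lambda,\lambda']$ for its divided difference. For any real $e$, let $V=ES+SE$, and let $T_e$ be the derivative of $\bar h(S+zV)$ at $z=0$. The matrix $T_e$ is real, symmetric and linear in $e$. By the Daleckii–Krein formula,

$$T_ev_\xi=\sum_\eta\mathsf m(\eta,\xi)\,\tilde e(\eta-\xi)\,v_\eta,\qquad \mathsf m(\eta,\xi)=(\cos\eta+\cos\xi)\,\bar h[\cos\eta,\cos\xi]. \tag{4}$$

**Lemma 1.** *If $\|e\|_\infty\le\varepsilon$, then $\|h(\hat S)-h(S)-T_e\|_{2\to2}\lesssim\varepsilon$.*

*Proof.* Replacing $h$ by $\bar h$ costs $O(\varepsilon)$. Suppose $f$ has an integrable Fourier transform supported in $[-2K,2K]$. For real $s$,

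$$\|\exp(is(S+zV))\|\le\exp(|s|\,|\mathrm{Im}\,z|\,\|V\|).$$

Hence $z\mapsto f(S+zV)$ extends to an entire function of exponential type at most $4K\varepsilon$, bounded by $\|f\|_\infty$ on $\mathbb R$. Apply Bernstein's inequality to its pairings with unit vectors. This bounds its second derivative on $\mathbb R$ by $(4K\varepsilon)^2\|f\|_\infty$.

Write $\bar h$ as a sum of differences $h^K-h^{K/2}$ over $K=2^{-k}/\varepsilon\ge2$, $k\ge0$, plus a last term $h^K$ with $1\le K<2$. Each term has supremum $O(1/K)$. The Taylor remainders therefore sum to $O(\varepsilon^2\sum K)=O(\varepsilon)$. ∎

### A.2 Transmitted and reflected waves

**Lemma 2.** *There is a smooth function $q$, $2\pi$-periodic in both variables, such that*

$$\bar h[\cos\eta,\cos\xi]=\bar h[1,-1]-q(\eta,\xi-\eta)-q(-\eta,\xi+\eta).$$

*It satisfies $|q|\lesssim1$ and $|\partial_\theta q(\eta,\theta)|\lesssim\min\{1/\varepsilon,1/|\theta|\}$ for $|\theta|\le\pi$.*

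*Proof.* Let $f$ be $\bar h$ minus its affine interpolant at $\pm1$. Then $f(\lambda)=(1-\lambda^2)\gamma(\lambda)$, where

$$\gamma(\lambda)=\tfrac12\big(\bar h[\lambda,-1]-\bar h[\lambda,1]\big),\qquad|\gamma|\lesssim1,\qquad|\gamma'|\lesssim1/\varepsilon .$$

The odd function $G(\xi)=\gamma(\cos\xi)\sin\xi$ has derivative $-f'(\cos\xi)-\gamma(\cos\xi)\cos\xi$. Thus $|G'|\lesssim1$ and $|G''|\lesssim1/\varepsilon$. Define

$$q(\eta,\theta)=\tfrac12\big(G(\eta+\theta)-G(\eta)\big)\cot(\theta/2).$$

On $[-\pi,\pi]$ this is a fixed smooth function times a difference quotient of $G$, which gives the bounds. Since $f(\cos\xi)=G(\xi)\sin\xi$, the sum-to-product formulas give

$$f[\cos\eta,\cos\xi]=-\frac{G(\xi)-G(\eta)}2\cot\frac{\xi-\eta}2-\frac{G(\xi)+G(\eta)}2\cot\frac{\xi+\eta}2 .$$

This is the claimed identity. It extends by continuity to $\cos\xi=\cos\eta$. ∎

For $\alpha\in\{-1,1\}$ and a symbol $r(\eta,\theta)$ that is periodic and Lipschitz in $\theta$, define $B_r^\alpha(e,g)$ by

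$$\widetilde{B_r^\alpha(e,g)}(\eta)=\sum_\xi r(\eta,\xi+\alpha\eta)\,\tilde e(\eta-\xi)\,\tilde g(\xi).$$

Cutoffs in $\theta$ are evaluated at the representative in $[-\pi,\pi]$. For integer $s$, the symbol $\exp(is\theta)$ gives

$$Z_s(t)=e(t+\alpha s)\,g(t+\beta s),\qquad\beta=1+\alpha. \tag{5}$$

With $q_\alpha(\eta,\theta)=q(-\alpha\eta,\theta)$, Lemma 2 says that

$$T_e=SR_e+R_eS,\qquad R_eg=\bar h[1,-1]\,eg-\sum_{\alpha=\pm1}B^\alpha_{q_\alpha}(e,g). \tag{6}$$

### A.3 Bilinear estimates

Throughout, $e$ and $g$ are real.

**Lemma 3 (One scale).** *Let $a\ge1/\pi$. Suppose that $|r|\le1$, $|\partial_\theta r|\le a$, and $r=0$ for $2/a<|\theta|\le\pi$. Then $\|B_r^\alpha(e,g)\|_2\lesssim\|e\|_4\|g\|_4$.*

*Proof.* Write $r(\eta,\theta)=\sum_{s\in\mathbb Z}\rho_\eta(s)\exp(is\theta)$. Parseval's identity gives $\sum_s(a^2+s^2)|\rho_\eta(s)|^2\lesssim a$. The output coefficient at $\eta$ is $\sum_s\rho_\eta(s)\tilde Z_s(\eta)$. Apply Cauchy–Schwarz and sum over $\eta$:

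$$\|B_r^\alpha(e,g)\|_2^2\lesssim\sum_s\frac{a\,\|Z_s\|_2^2}{a^2+s^2}\lesssim\|e\|_4^2\|g\|_4^2 .\qquad∎$$

**Lemma 4 (Square function).** *Let $e,g$ be real trigonometric polynomials of period $N$ on $\mathbb R$, with norms averaged over a period. Define $Z_s$ by (5) for real $s$. Put $D_a(s)=a\,\partial_s\mathbb E Z_{s+aX}$, where $X$ is a standard Gaussian. Then*

$$\int_0^\infty\!\!\int_{\mathbb R}\|D_a(as)\|_2^2\,\frac{ds}{\pi(1+s^2)}\,\frac{da}a\le3\|e\|_4^2\|g\|_4^2 .$$

*Proof.* The Cauchy distribution is a mixture of centered Gaussians. It therefore suffices to prove the bound when $s$ is a centered Gaussian of any variance $b^2$.

Write $f_u(t)=f(t+u/2)f(t-u/2)$. Since $\beta-\alpha=1$,

$$F(u,v):=\langle Z_{v+u/2},Z_{v-u/2}\rangle=\sum_\omega\overline{\widetilde{e_{\alpha u}}(\omega)}\ \widetilde{g_{\beta u}}(\omega)\exp(i\omega v). \tag{7}$$

Let $\mathbb E_a$ denote expectation over independent centered Gaussians $u,v$ of variances $2a^2$ and $(b^2+\frac12)a^2$. Define

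$$\Theta_1(F)=-\int_0^\infty2a^2\,\mathbb E_a\partial_u^2F\,\frac{da}a,\qquad\Theta_2(F)=-\int_0^\infty(b^2+\tfrac12)a^2\,\mathbb E_a\partial_v^2F\,\frac{da}a .$$

Expand $\|D_a(as)\|_2^2$ using two independent copies $X,X'$. The difference and the midpoint of $as+aX$ and $as+aX'$ have the law of $(u,v)$. The product of the two derivatives becomes $\frac14\partial_v^2-\partial_u^2$. The quantity to be bounded is thus

$$\tfrac12\Theta_1(F)-\frac{\Theta_2(F)}{4b^2+2}. \tag{8}$$

Direct integration shows that $\Theta_1+\Theta_2$ equals 1 on each nonconstant exponential $\exp(i(\theta u+\omega v))$, and 0 on constants. For every trigonometric polynomial $F$, it therefore equals $F(0,0)$ minus the constant term. Hence

$$|\Theta_1(F)+\Theta_2(F)|\le2\sup|F|. \tag{9}$$

Let $F_e$ be (7) with both factors taken from $e_{\alpha u}$, and let $F_g$ be (7) with both taken from $g_{\beta u}$. Since $-\mathbb E_a\partial_v^2\exp(i\omega v)\ge0$, Cauchy–Schwarz gives

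$$|\Theta_2(F)|^2\le\Theta_2(F_e)\,\Theta_2(F_g).$$

The function $F_e$ is the mean over $t$ of the product of the four values $e(t\pm\alpha u/2\pm v/2)$. Pairing these values the other way gives

$$F_e(u,v)=\sum_\omega|\widetilde{e_v}(\omega)|^2\exp(i\omega\alpha u),$$

so $\Theta_1(F_e)\ge0$. By (9) and Hölder's inequality, $\Theta_2(F_e)\le2\|e\|_4^4$. Likewise $\Theta_2(F_g)\le2\|g\|_4^4$.

Thus $|\Theta_2(F)|\le2\|e\|_4^2\|g\|_4^2$, and (9) gives $|\Theta_1(F)|\le4\|e\|_4^2\|g\|_4^2$. Substitute these bounds in (8). ∎

**Lemma 5 (Many scales).** *Suppose $|r|\le1$ and $|\theta\,\partial_\theta r|\le1$ for $|\theta|\le\pi$. For $1\le a_0\le a_1$, put $r^*=r\cdot(\chi(a_0\theta)-\chi(a_1\theta))$. Then*

$$\|B^\alpha_{r^*}(e,g)\|_2\lesssim\sqrt{\log(a_1/a_0)}\,\|e\|_4\|g\|_4 .$$

*Proof.* Extend $e$ to $\mathbb R$ as $\sum_{k\in\mathbb Z}e(k)\varphi(t-k)$, where $\varphi$ has Fourier transform $\chi(\xi/(3\pi))$. This is a real trigonometric polynomial whose coefficients equal $\tilde e(\xi)$ for $|\xi|\le3\pi$. By Jensen's inequality, its $L^4$ norm is $O(\|e\|_4)$. Extend $g$ in the same way, and form $D_a$ from the extensions.

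Let $\psi(\theta)=-\theta\chi'(\theta)$ and $r_a=r\,\psi(a\theta)$, so that $r^*=\int_{a_0}^{a_1}r_a\,da/a$. Take $\eta\in(-\pi,\pi]$. On the support of $r_a$ we have $|\theta|\le2$, so both $\xi=\theta-\alpha\eta$ and $\eta-\xi$ lie in $[-3\pi,3\pi]$. The output coefficient at $\eta$ can therefore be computed from the extensions, with $r_a$ regarded as compactly supported on $\mathbb R$.

The function $\psi$ is supported on $1\le|\theta|\le2$. By the hypotheses and Plancherel's theorem,

$$\frac{r(\eta,\theta/a)\,\psi(\theta)}{i\theta\exp(-\theta^2/2)}=\int\rho_{\eta,a}(s)\exp(is\theta)\,ds,\qquad\int(1+s^2)|\rho_{\eta,a}(s)|^2ds\lesssim1 .$$

The symbol of $D_a(as)$ is $ia\theta\exp(-a^2\theta^2/2+ias\theta)$. Hence the coefficient of $B_{r_a}^\alpha(e,g)$ at $\eta$ equals $\int\rho_{\eta,a}(s)\widetilde{D_a(as)}(\eta)\,ds$. Cauchy–Schwarz and Bessel's inequality give

$$\|B_{r_a}^\alpha(e,g)\|_2^2\lesssim\int\|D_a(as)\|_2^2\frac{ds}{1+s^2}.$$

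Apply the triangle inequality and Cauchy–Schwarz with respect to $da/a$, and then Lemma 4. ∎

### A.4 Counting the scales

**Lemma 6.** *Suppose $\|e\|_4\le\kappa$ and $\|e(\cdot+s)-e\|_4\le\kappa(\delta|s|)^{1/4}$ for all integers $s$. Then*

$$\|T_e\|_{2\to4/3}\lesssim\kappa\sqrt{\log(2+\mu)} .$$

*Proof.* Put $W=\min\{N,1/\varepsilon\}$. We first show that, if $\tilde e$ is supported in $[-\pi/a_0,\pi/a_0]$ with $a_0\ge1$, then

$$\|T_e\|_{2\to4/3}\lesssim\sqrt{\log(2+W/a_0)}\,\|e\|_4 . \tag{10}$$

Let $a_1=\max\{a_0,W\}$, and split each $q_\alpha$ in (6) into three parts.

- The part $q_\alpha\cdot(\chi(a_0\theta)-\chi(a_1\theta))$ is covered by Lemma 5.
- The part $q_\alpha\,\chi(a_1\theta)$ is covered by Lemma 3 if $a_1\ge1/\varepsilon$. Otherwise $a_1\ge N$, and its support meets $\frac{2\pi}N\mathbb Z$ only at $\theta=0$. We may then replace $q_\alpha(\eta,\theta)$ by $q_\alpha(\eta,0)$ and apply Lemma 3.
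- The part $r=q_\alpha\cdot(1-\chi(a_0\theta))$ has $|\partial_\theta r|\lesssim a_0$. By the support of $\tilde e$, we have $B_r^\alpha(e,g)=B_{r'}^{-1}(e,g)$, where $r'(\eta,\theta)=r(\eta,\theta+\beta\eta)\,\chi(a_0\theta/\pi)$. Lemma 3 applies with $a=a_0/\pi$.

This bounds $\|R_e\|_{4\to2}$ by the right-hand side of (10). Since $S$ is a contraction in every norm $\|\cdot\|_q$, the same bound holds for $\|T_e\|_{4\to2}$. Symmetry and duality give (10).

If $\delta=0$, then $e$ is constant, and we take $a_0=W$. Otherwise put $b_k=2^{1-k}/\delta$ for $k\ge0$. While $b_k\ge1$, let $P_k$ be the filter with frequency response $\chi(2b_k\xi/\pi)$. It is a sum of translations by $s\in\mathbb Z$, with coefficients that sum to 1 and are $O(b_k^{-1}(1+|s|/b_k)^{-3})$. Therefore

$$\|e-P_ke\|_4\lesssim\kappa(\delta b_k)^{1/4}\lesssim\kappa2^{-k/4}.$$

At the first $k$ with $b_k<1$, put $P_k=I$ and stop. Also put $P_{-1}=0$.

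The pieces $(P_k-P_{k-1})e$ sum to $e$ and have $L^4$ norm $O(\kappa2^{-k/4})$. Apply (10) to each piece with $a_0=\max\{1,b_k\}$. Since $W/b_k\le2^k\mu$,

$$\|T_e\|_{2\to4/3}\lesssim\kappa\sum_{k\ge0}2^{-k/4}\sqrt{\log(2+2^k\mu)}\lesssim\kappa\sqrt{\log(2+\mu)}.\qquad∎$$

For $e\in\mathcal D(\varepsilon,\delta)$, we have $\|e(\cdot+s)-e\|_4^4\le(2\varepsilon)^3\delta\varepsilon|s|$. Lemma 6 applies with $\kappa=2\varepsilon$. Together with Lemma 1 and $\|\cdot\|_{4/3}\le\|\cdot\|_2$, this proves Proposition 1. ∎

## B Proof of Theorem 1: GST stability

The function $h_j(\cos\xi)$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. By Parseval and Cauchy–Schwarz, its Fourier coefficients have absolute sum $O(\Lambda)$. Hence $\|h_j(S)\|_{4/3\to4/3}\le c\Lambda$. We take $c\ge1$ large enough to serve in Proposition 1 as well.

Let $\hat x_p$ be the signal propagated on $\hat S$ along a path of length $\ell$. Then $\|\hat x_p\|_2\le\Lambda^\ell\|x\|_2$. Since the modulus is nonexpansive,

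$$\begin{aligned}\|\hat x_{(p,j)}-x_{(p,j)}\|_{4/3}&\le\|h_j(S)(\hat x_p-x_p)\|_{4/3}+\|(h_j(\hat S)-h_j(S))\hat x_p\|_{4/3}\\&\le c\Lambda\|\hat x_p-x_p\|_{4/3}+c\Lambda^{\ell+1}\varepsilon\sqrt{\log(2+\mu)}\,\|x\|_2 .\end{aligned}$$

By induction,

$$|\phi_p(\hat S,x)-\phi_p(S,x)|\le\|\hat x_p-x_p\|_{4/3}\le\ell(c\Lambda)^\ell\varepsilon\sqrt{\log(2+\mu)}\,\|x\|_2 .$$

Square this bound and sum over the $J^\ell$ paths of each length. ∎

## C Proof of Theorem 2: GST lower bound

We estimate the single coefficient $\|h^\star(S)x\|_1$. For $e\equiv\varepsilon$ and $x\equiv1$, it changes by

$$h^\star(1)-h^\star(1+2\varepsilon)\ge2\varepsilon/3. \tag{11}$$

This settles every bounded range of $\mu$, so assume that $\mu$ is large. From now on, $T_e$ and $\mathsf m$ are those of $h^\star$.

### C.1 The frequencies

Put $u=\varepsilon+1/N$. For a fixed positive integer $Q$, let

$$M=\{m\in Q\mathbb N:\ \mu^{1/3}u\le\nu_m\le\mu^{2/3}u\},\qquad n=|M|,\qquad\varrho=n\mu^{-1/3}.$$

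Since $\mu^{2/3}u=\delta\mu^{-1/3}$ is small, $n=\log\mu/(3Q\log16)+O(1)$. In particular, $2^n\varrho\to0$ as $\mu\to\infty$.

Let $\omega_0$ and $\omega_m$ be nearest points of $\frac{2\pi}N\mathbb Z$ to $\pi/4$ and $\nu_m$, respectively. For $d\in\{-3,\dots,3\}^M$, put $\xi(d)=\omega_0+\sum_md_m\omega_m$.

**Lemma 7.** *The frequencies $\xi(d)$ are distinct, and $h^\star(\cos\xi(d))=\frac12+O(\varrho)$. For $d\ne d'$,*

$$\mathsf m(\xi(d),\xi(d'))=\frac{\sum_m(|d_m|-|d'_m|)\nu_m}{\sum_m(d_m-d'_m)\nu_m}+O(\varrho).$$

*Proof.* Denote the numerator by $\Delta'$ and the denominator by $\Delta$. The first differing digit gives $|\Delta|\ge\frac35\mu^{1/3}u$. Rounding moves each frequency by $O(n/N)$, and smoothing changes $h^\star$ by $O(\varepsilon)$. Both errors are $O(\varrho|\Delta|)$. Also $\xi(d)=\pi/4+O(\varrho)$. These facts give the first two claims, as well as

$$\cos\xi(d)-\cos\xi(d')=-(1+O(\varrho))\,\Delta/\sqrt2,$$

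$$\bar h(\cos\xi(d))-\bar h(\cos\xi(d'))=-\Delta'/2+O(\varrho|\Delta|).$$

The sum of the cosines is $\sqrt2+O(\varrho)$, and $|\Delta'|\le2|\Delta|$. Substitute in (4). ∎

For the rest of this appendix, take $Q=1$.

### C.2 The signal

For complex numbers $\gamma_\sigma$ of modulus one, define

$$y=v_{\omega_0}\sum_{\sigma\in\{\pm1\}^M}\gamma_\sigma\prod_{m\in M}\frac{v_{\sigma_m\omega_m}+\sigma_mv_{2\sigma_m\omega_m}}2,\qquad x=\mathrm{Re}\,y .$$

Thus $y=\sum_dc(d)v_{\xi(d)}$, summed over $d\in\{\pm1,\pm2\}^M$, with $|c(d)|=2^{-n}$. In particular, $\|x\|_2\le\|y\|_2=1$. Switching $|d_m|$ between 1 and 2 multiplies $c(d)$ by $\mathrm{sign}\,d_m$.

For $|z|=1$, we have $|z+z^2|^2+|z^{-1}-z^{-2}|^2=4$. At each node, the squared moduli of the summands indexed by $\sigma$ therefore add to one. If the $\gamma_\sigma$ are independent and uniform on the circle, then $\mathbb Ex(t)^2=1/2$ and $\mathbb Ex(t)^4\le3/4$. Hölder's inequality gives $\mathbb E|x(t)|\ge1/\sqrt6$. We fix phases for which $\|x\|_1\ge2/5$.

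Let $g=\mathrm{sign}(h^\star(S)x)$. Lemma 7 gives $\|h^\star(S)x-x/2\|_2\lesssim\varrho$, and hence

$$\langle g,x\rangle=\|x\|_1+O(\varrho)\ge1/3. \tag{12}$$

### C.3 The deformation

Let $f_m(t)=\cos(\omega_mt)$. For $d\in\{\pm1,\pm2\}^M$, formula (4) and Lemma 7 give

$$T_{f_m}v_{\xi(d)}=\tfrac12\sum_\pm\big(\mathrm{sign}\,d_m+O(\varrho)\big)\,v_{\xi(d)\pm\omega_m}.$$

One of the two shifts switches $|d_m|$ between 1 and 2. After multiplication by $c(d)$ and summation over $d$, the main terms of this kind add to $y/2$. The other shift produces a digit of modulus 0 or 3 at position $m$ only. Thus, in $L^2$,

$$T_{f_m}y=y/2+y_m+O(\varrho),$$

where the $y_m$ have disjoint spectra and $\|y_m\|_2\le1$.

Let $b\ge1$ be a constant to be chosen, and put $f=(b\sqrt n)^{-1}\sum_mf_m$. Summing over $m$ and taking real parts gives

$$\Big\|T_fx-\frac{\sqrt n}{2b}\,x\Big\|_2\lesssim1. \tag{13}$$

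Define

$$e=\varepsilon\max\{-1,\min\{f,1\}\},\qquad e'=\varepsilon f-e.$$

The increments of $f$ are at most $\sum_m\omega_m\lesssim\delta\mu^{-1/3}$. This is below $\delta/b^2$ once $\mu$ is large in terms of $b$. Both $e$ and $e'$ then have increments at most $\varepsilon\delta/b^2$. In particular, $e$ satisfies the conditions of the theorem.

Consecutive frequencies $\omega_m$, $m\in M$, have ratio at least 15, and all are small. A relation $\sum k_m\omega_m\in2\pi\mathbb Z$ with integers satisfying $\sum|k_m|\le8$ therefore forces every $k_m=0$. The eighth moment of $f$ is thus the same as for independent phases, and Khintchine's inequality gives $\|f\|_8\lesssim1/b$.

Since $|e'|\le\varepsilon f^2$, we obtain

$$\|e'\|_4\lesssim\varepsilon b^{-2},\qquad\|e'(\cdot+s)-e'\|_4\lesssim\varepsilon b^{-2}\min\{1,\delta|s|\}.$$

Lemma 6 now gives $\|T_{e'}x\|_1\lesssim\varepsilon\sqrt n/b^2$. With (12) and (13), this yields

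$$\langle g,T_ex\rangle\ge\varepsilon\Big(\frac{\sqrt n}{6b}-O\Big(\frac{\sqrt n}{b^2}\Big)-O(1)\Big)\gtrsim\varepsilon\sqrt n, \tag{14}$$

after we fix $b$ large and then take $\mu$ large. Finally, by the choice of $g$ and Lemma 1,

$$\|h^\star(\hat S)x\|_1-\|h^\star(S)x\|_1\ge\langle g,(h^\star(\hat S)-h^\star(S))x\rangle\ge\langle g,T_ex\rangle-O(\varepsilon). \tag{15}$$

Since $n$ is comparable to $\log\mu$, the theorem follows. ∎

## D Proof of Corollary 1: Optimal structural constraint

For the upper bound, write $e=m_N+e'$, where $\|e'\|_\infty\le\tau\varepsilon$. Apply Lemma 6 to the constant with $\delta=0$, and to $e'$ with $\delta=2$ and $\kappa=2\tau\varepsilon$. Then use Lemma 1 and the recursion of Appendix B.

For the lower bound, (11) gives order $\varepsilon$. If $\min\{N,1/\varepsilon\}$ is large, take $e$ and $x$ from Appendix C with $\delta=2$, and use the deformation

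$$(1-\tau/2)\,\varepsilon+\tau e/2 .$$

Its values lie in $[(1-\tau)\varepsilon,\varepsilon]$, so it satisfies the constraint. By (4), its constant part contributes $O(\varepsilon)$ to $T$ in operator norm. Hence (14) and (15) give a change of at least $c\tau\varepsilon\sqrt n-O(\varepsilon)$. The larger of this bound and (11) has the claimed order. ∎

## E Proof of Proposition 2: Full logarithmic loss

### E.1 The operator norm on the line

By (11), we may assume that $\mu$ is large. Use Appendix C.1 with a large constant $Q$. Relabel $M$ as $\{1,\dots,n\}$, so that $\nu_{m+1}/\nu_m=16^{-Q}$.

Let $\sigma\in\{\pm1\}^n$, and let $\Psi(z)=\sum_A\Psi_A\prod_{i\in A}z_i$ be a real multilinear polynomial bounded by one on $\{\pm1\}^n$. Put

$$y=v_{\omega_0}\prod_m\frac{v_{\sigma_m\omega_m}+v_{2\sigma_m\omega_m}}{\sqrt2},\qquad e(t)=\varepsilon\,\Psi(\cos\omega_1t,\dots,\cos\omega_nt).$$

Then $\|y\|_2=1$. Both $\Psi$ and its partial derivatives are bounded by one on $[-1,1]^n$. Since $\sum_{m=1}^n\omega_m\le\delta$, we have $e\in\mathcal D(\varepsilon,\delta)$.

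For $j\in\{-1,0,1\}^n$ with support $A$, the coefficient of $e$ at $\sum j_m\omega_m$ is $\varepsilon2^{-|A|}\Psi_A$. Exactly $2^{n-|A|}$ pairs of frequencies of $y$ have this difference. The errors from Lemma 7 total $O(\varepsilon2^n\varrho)=O(\varepsilon)$, and the diagonal terms are also $O(\varepsilon)$. Hence

$$\frac{\langle T_ey,y\rangle}\varepsilon=\sum_{A\ne\emptyset}2^{-|A|}\Psi_A\,a_A+O(1),\qquad a_A=\mathbb E_{j\in\{\pm1\}^A}\frac{\sum_i\sigma_ij_i\nu_i}{\sum_ij_i\nu_i}. \tag{16}$$

Let $m=\min A$, and put $k_i=j_mj_i$ for $i>m$, with $j_i=0$ outside $A$. The last ratio equals

$$\sigma_m+\frac{\sum_{i>m}(\sigma_i-\sigma_m)k_i\nu_i/\nu_m}{1+\sum_{i>m}k_i\nu_i/\nu_m}.$$

Expand the fraction as a power series in the $k_i$. For fixed $m$, its coefficients do not depend on $A$, and their absolute sum is $O(16^{-Q})$. A monomial with an odd exponent averages to zero. Any other monomial averages to $\mathbf 1_{B\subseteq A}$, where $B$ is its set of variables. Thus

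$$a_A=\sigma_m+\sum_{B\subseteq\{m+1,\dots,n\}}c_{m,B}\mathbf 1_{B\subseteq A},\qquad\sum_B|c_{m,B}|\lesssim16^{-Q}.$$

Let $z$ be uniform on $\{\pm1\}^n$. Since $\Psi_A=\mathbb E[\Psi(z)\prod_{i\in A}z_i]$,

$$\sum_{\min A=m,\ A\supseteq B}2^{-|A|}\Psi_A=\mathbb E\Big[\Psi(z)\,\frac{z_m}2\prod_{i\in B}\frac{z_i}2\prod_{i>m,\ i\notin B}\Big(1+\frac{z_i}2\Big)\Big],$$

which has modulus at most one. With $\Pi_m=\prod_{i>m}(1+z_i/2)$, formula (16) becomes

$$\frac{\langle T_ey,y\rangle}\varepsilon=\frac12\,\mathbb E\Big[\Psi(z)\sum_m\sigma_mz_m\Pi_m\Big]+O(n16^{-Q}+1).$$

Choose $\Psi$ on the cube to be the sign of the sum. Averaging over $\sigma$ shows that, for some $\sigma$, the expectation is at least $\mathbb E\Pi^*$, where $\Pi^*=\max_m\Pi_m$.

The sequence $1=\Pi_n,\Pi_{n-1},\dots,\Pi_1$ is a positive martingale whose successive ratios are at most $3/2$. Stopping it when it first exceeds $s\ge1$ gives

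$$\mathbb E[\Pi_1\mathbf 1_{\Pi_1>s}]\le\tfrac32\,s\,\Pr(\Pi^*>s).$$

Divide by $s$ and integrate over $s\ge1$:

$$\mathbb E\Pi^*\ge\tfrac23\,\mathbb E[\Pi_1\log\Pi_1]=\tfrac23(n-1)\big(\tfrac34\log\tfrac32+\tfrac14\log\tfrac12\big)\ge\frac{n-1}{12}.$$

Fix $Q$ large enough to absorb the error $O(n16^{-Q})$. For large $\mu$, Lemma 1 then gives

$$\langle(h^\star(\hat S)-h^\star(S))y,y\rangle\gtrsim\varepsilon\log\mu . \tag{17}$$

This proves part 1.

### E.2 The GST on a weighted graph

By (11), we may assume that $\varepsilon$ is small. Take $N=\lceil1/\varepsilon\rceil$ and $\delta=2$, and write $H=h^\star(S)$ and $\hat H=h^\star(\hat S)$.

One of $x=\mathrm{Re}\,y$ and $x=\mathrm{Im}\,y$ satisfies (17) with half the constant. Lemma 7 gives $\|Hx-x/2\|_2\lesssim\varrho$, and (2) bounds $\|\hat H-H\|_{2\to2}$. Therefore

$$\langle(\hat H-H)x,Hx\rangle\gtrsim\varepsilon\log(1/\varepsilon).$$

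Replace each node $t$ by $n_t\ge1$ copies. Join every copy of $t$ to every copy of $t+1$ with weight $1/(2\sqrt{n_tn_{t+1}})$. The new adjacency matrix is orthogonally equivalent to $S\oplus0$, so it has norm one. Give every copy of $t$ the deformation $e(t)$, and put

$$a(t)=\Big(Nn_t\Big/\sum_sn_s\Big)^{1/2}.$$

Lift a signal $x$ by assigning $x(t)/a(t)$ to the copies of $t$. This lift preserves $\|\cdot\|_2$, and it intertwines both $S$ and $\hat S$ with their counterparts on the new graph. The lifted signal has $L^1$ norm $\langle a,|x|\rangle$. Its first-layer coefficient thus changes by $\langle a,|\hat Hx|-|Hx|\rangle$.

Suitable integers $n_t$ make $a$ arbitrarily close to $|Hx|/\|Hx\|_2$. At this limiting weight, the change is at least

$$\frac{\langle(\hat H-H)x,Hx\rangle}{\|Hx\|_2}\gtrsim\varepsilon\log(1/\varepsilon).$$

Since $\|x\|_2\le1$, part 2 follows by continuity. ∎
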